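# Many Rewards, Few Policies: Optimal Portfolios for Multi-Objective LLM Alignment in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A portfolio for $d$ reward functions is a set of policies containing a near-optimal policy for every weighting of the rewards. Kim et al. (2026) construct portfolios of size $d(2+\frac6\mu\log\frac1\alpha)^{d-1}$, where $\mu$ and $\alpha$ control the multiplicative and additive errors. We determine the worst-case portfolio size and the worst-case number of policy optimizations in every dimension, up to absolute constant factors in the tolerances. For any bounded regularizer, $(C/\mu)^{(d-1)/2}$ optimizations suffice even with $\alpha=0$, where $C$ is an absolute constant. For rewards in $[0,1]$ and KL regularization with coefficient $\beta$, the dependence on $d$ becomes polynomial, with no sparsity assumption on preferences. A fixed grid of $d^{O(1/(\beta\mu))}$ weights suffices for convex policy classes, and one of $d^{O(1/(\beta\mu^2))}$ weights suffices for arbitrary classes. Both exponents are optimal up to constant factors.

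## 1 Introduction

A large language model (LLM) is often aligned against several rewards at once, and its users weight those rewards differently. Each weight vector has its own optimal policy, and each policy may cost a training run. A *portfolio* replaces this continuum by finitely many policies, one of which is nearly optimal for any given weight vector.

Let $R_{\max}$ bound the total absolute expected reward of a policy, and let $f_{\max}$ bound the regularizer. The PALM algorithm of Kim et al. (2026, Theorem 3.3) has multiplicative error $2\mu$, additive error $3d\alpha R_{\max}+2\mu f_{\max}$, and size at most
$$d\Big(2+\frac6\mu\log\frac1\alpha\Big)^{d-1}.\tag{1}$$
The same expression bounds its number of policy optimizations, or *oracle calls*. That work gives no lower bound, and obtains a size polynomial in $d$ only for sparse preferences. This leaves the following question.

> *How many policies must be trained to serve all preferences, and must that number grow exponentially with the number of rewards?*

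Our answer rests on two observations. First, it is more economical to discretize the sum of a weight vector and its optimal reward vector than the weight vector alone. The loss is then quadratic in the spacing, and each grid point can be handled with $O(d)$ oracle calls at any accuracy. Second, a KL-regularized policy cannot profit much from random noise in its weights. The weights can therefore be rounded very coarsely.

All our bounds use one function:
$$N_d(k):=\binom{d-1+\lfloor\nu(k)\rfloor}{d-1},\qquad \nu(k):=\min\{k,\sqrt{dk}\}.$$
Standard binomial estimates give $N_d(k)\le d^k$ and, with $n=\lfloor k\rfloor$,
$$\Big(\frac dn\Big)^n\le N_d(k)\le\Big(\frac{2ed}n\Big)^n\ \ (1\le k\le d),\qquad \Big(\frac kd\Big)^{\frac{d-1}2}\le N_d(k)\le\Big(\frac{67k}d\Big)^{\frac{d-1}2}\ \ (k\ge d).\tag{2}$$

In each row below, $N_d(Ck)$ oracle calls suffice. For $\mu\le c$, some instance needs $N_d(ck)$ policies. Here $c$ and $C$ are absolute constants, and the lower bound in the last row assumes $k\le d$.

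| Regularizer | Policy class | Error $(\varepsilon,\delta)$ | $k$ |
|---|---|---|---|
| any bounded | any | $(\mu,\ \alpha R_{\max}+\mu f_{\max})$ | $\min\{d/\mu,\ 1/\alpha\}$ |
| $\beta\,\mathrm{KL}$ | convex | $(\mu,\ \mu f_{\max})$ | $\min\{d,\ 1/\beta\}/\mu$ |
| $\beta\,\mathrm{KL}$ | any | $(\mu,\ \mu f_{\max})$ | $1/(\beta\mu^2)$ |

Compared with (1), the first row halves the exponent, removes the logarithm, and allows the $R_{\max}$ term in the error to vanish. The other two rows assume rewards in $[0,1]$ and are polynomial in $d$ for fixed $\beta$ and $\mu$. Without regularization, the first row shows that exponentially many policies can be necessary for the same multiplicative error.

## 2 Related work

**Portfolios and convex Pareto sets.** PALM builds on portfolios for facility location (Gupta et al., 2023) and reinforcement learning (Kim et al., 2025). We take our model and the search-then-prune design from Kim et al. (2026). Unregularized portfolios are the approximate convex Pareto sets of Diakonikolas and Yannakakis (2008). Helfrich et al. (2023) and Nemesch et al. (2026) compute them from weighted-sum oracles, with bounds polynomial in the encoding length and $1/\mu$ for fixed $d$. Compton et al. (2026) give bounds independent of the reward range for the stronger requirement of coordinate-wise domination of a convex set.

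**Approximation of convex bodies.** The exponent $(d-1)/2$ goes back to Dudley (1974) and Bronshtein and Ivanov (1975). In fixed dimension it also appears for regret-minimizing sets (Agarwal et al., 2017) and adaptive approximation schemes (Rote, 1992; Kamenev, 2003). The *existence* of portfolios of size $(C/\mu)^{(d-1)/2}$ can be deduced from the optimal polytope approximations of Naszódi et al. (2020) and Arya et al. (2023), and we do not claim it as new. Those constructions are not stated for a policy oracle, and the usual reductions between oracles lose logarithmic factors in the accuracy. Our first row attains the optimal number of *policy-oracle calls*, with constants uniform in $d$, over the whole trade-off between $\mu$ and $\alpha$. We know of no earlier counterpart to the two KL rows.

**Techniques.** Our search combines Dudley's construction, expressed through Minty's parametrization and Moreau's envelope, with the center-of-gravity method of Levin and Newman. Our rescaling step approximates the Nash bargaining point. The KL argument combines Maurey's empirical method (Pisier, 1981; Zhang, 2002) with the change of measure used in PAC-Bayesian analysis (Catoni, 2007). Quadratically spaced grids are familiar from Hellinger and KL coverings of the simplex. The two regimes in (2) are those of Euclidean covering numbers of the $\ell_1$ ball (Schütt, 1984).

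## 3 Optimal portfolios for multi-objective alignment

### 3.1 Problem setup

Fix $d\ge2$, a prompt distribution, reward functions $r_i(x,y)$, and a policy class $\Pi$. Write $r(\pi)\in\mathbb R^d$ for the expected rewards of $\pi$ and $f(\pi)$ for its regularizer. For $w$ in the probability simplex $\Delta_d$, let
$$J_w(\pi):=w\cdot r(\pi)-f(\pi),\qquad \mathbf{opt}_w:=\max_{\pi\in\Pi}J_w(\pi).$$
The *policy oracle* returns a maximizer $\pi_w$, for which we can evaluate $r$ and $f$. We are given bounds $R_{\max}\ge\|r(\pi)\|_1$ and $f_{\max}\ge|f(\pi)|$ valid on $\Pi$. Unmarked norms are Euclidean, and $C$ denotes an absolute constant whose value may change.

**Definition 3.1 (Portfolio).** A set $P\subseteq\Pi$ is an *$(\varepsilon,\delta)$-approximate portfolio* if $\max_{\pi\in P}J_w(\pi)\ge(1-\varepsilon)\mathbf{opt}_w-\delta$ for all $w\in\Delta_d$.

We assume $\mathbf{opt}_w\ge0$ and $r(\pi)\ge0$. Kim et al. state the first assumption and use the second in Step 1 of their transfer lemma. Bound (1) can fail without it (Appendix A.6).

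**Goal.** We want to minimize both $|P|$ and the number of oracle calls. Policies are obtained only from the oracle, so we prove upper bounds on calls and lower bounds on size. Other computation is not counted.

### 3.2 Portfolio algorithm

The algorithm rescales the rewards so that multiplicative error becomes additive error, and then works through successively finer grids. Define
$$s(\pi):=r(\pi)+(f_{\max}-f(\pi))\mathbf 1\ge0,\qquad q_z(w):=\tfrac12\|w-z\|^2,$$
$$Z_n:=\big\{z\in\tfrac4n\mathbb Z^d:\ \|z\|_1\le4,\ z_j=0\text{ for some }j\big\},\qquad \rho_n:=16\min\{1/n,\ d/n^2\}.$$
On $\Delta_d$ we have $w\cdot s(\pi)=J_w(\pi)+f_{\max}$. One oracle call therefore maximizes any nonnegative combination of the coordinates of $s$.

Within ProxSearch, a call at $v$ yields $\ell_v$, the objective value of the returned policy as an affine function of the weight. The function $L$ is the maximum of all $\ell_v$ obtained so far. Minima are over $\Delta_d$.

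---

**Algorithm 1: ProxPortfolio$(\mu,\alpha)$**

1. If $1/\alpha\le d/\mu$, run ProxSearch$(\alpha)$ on the objectives $J_w(\pi)/R_{\max}$.
2. Otherwise, set $a\gets$ Rescale and run ProxSearch$(\frac{\mu}{4d})$ on the objectives $\sum_iw_is_i(\pi)/(4da_i)$.
3. Return all policies obtained.

**Rescale**

1. Set $a\gets\frac1d\sum_is(\pi_{e_i})$, and discard coordinates with $a_i=0$.
2. Obtain a policy $\pi$ maximizing $\sum_is_i(\pi)/a_i$.
3. If this sum is at most $4d$, return $a$. Otherwise set $a\gets(1-\frac1{2d})a+\frac1{2d}s(\pi)$ and go to step 2.

**ProxSearch$(\eta)$**

1. Call the oracle at an arbitrary weight.
2. For $n=1,2,4,\dots$, run Certify$(z,\rho_n)$ for every $z\in Z_n$. Stop after the first stage with $\rho_n\le\eta$.

**Certify$(z,\rho)$**

1. Set $U\gets\min(L+q_z)+4\rho$ and $K\gets\{w\in\Delta_d:L(w)+q_z(w)\le U\}$.
2. While $\min(L+q_z)<U-\rho/2$:
   - call the oracle at the centroid $v$ of $K$, and update $L$;
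   - set $U\gets\min\{U,\ \ell_v(v)+q_z(v)\}$;
   - set $K\gets\{w\in K:\nabla(\ell_v+q_z)(v)\cdot(w-v)\le0\}$.

---

**Theorem 3.2.** *Let $\mu,\alpha\in[0,1]$, not both zero, and let $k=\min\{d/\mu,1/\alpha\}$. Algorithm 1 returns a $(\mu,\ \alpha R_{\max}+\mu f_{\max})$-approximate portfolio after at most $N_d(Ck)$ oracle calls. In particular, $(C/\mu)^{(d-1)/2}$ calls give a $(\mu,\mu f_{\max})$-approximate portfolio.*

#### 3.2.1 Choice of grid

The points of $Z_n$ approximate sums $w+p$, where $p$ is a subgradient of the optimal value at $w$. The next lemma explains why this gives a quadratic loss. All proofs are in Appendix A.

**Lemma 3.3 (Certificate).** *Let $g$ and $L$ be continuous on $\Delta_d$, with $g$ convex, and let $p$ be a subgradient of $g$ at $w$. For every $z\in\mathbb R^d$,*
$$g(w)-L(w)\le\min(g+q_z)-\min(L+q_z)+\tfrac12\|w+p-z\|^2.$$

#### 3.2.2 Search and pruning

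It remains to close the gap between the two minima at each grid point. A cutting-plane method started from scratch would pay a factor $\log(1/\eta)$. We avoid this because the preceding stage has already brought the gap within a constant factor of its target.

**Lemma 3.4 (Search).** *Let $\eta\in(0,1]$. Let $g$ be convex on $\Delta_d$, with a subgradient of $\ell_1$ norm at most $1$ at every point. Suppose that each $\ell_v$ has slope of $\ell_1$ norm at most $1$ and satisfies $\ell_v(v)\ge g(v)$. Then ProxSearch$(\eta)$ ends with $L\ge g-\eta$ after at most $N_d(C/\eta)\log(2/\eta)$ calls. If also $\ell_v\le g$ for every $v$, it makes at most $N_d(C/\eta)$ calls.*

**Remark 3.5 (Imperfect oracle).** Suppose the oracle guarantees only the value $(1-\hat\varepsilon)\mathbf{opt}_w-\hat\delta$, where $\hat\varepsilon\le1/2$ and $\hat\delta$ is known. Then $N_d(Ck)\log(2k)$ calls give a $(\mu+\hat\varepsilon,\ \alpha R_{\max}+\mu f_{\max}+\hat\delta)$-approximate portfolio, whose size after pruning is at most $N_d(Ck)$. See Appendix A.3.

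### 3.3 Polynomial-size portfolios under KL regularization

For KL-regularized objectives, a grid fixed in advance suffices, so all policies can be trained in parallel. Define
$$W_k:=\Big\{\frac{(n_1^2,\dots,n_d^2)}{\|n\|^2}:\ n\in\mathbb Z_{\ge0}^d,\ \ \big|\|n\|^2-k\big|\le3\sqrt k\Big\}\subseteq\Delta_d.$$
Call $\Pi$ *convex* if it is closed under mixtures. KL divergences between policies are averaged over prompts.

**Theorem 3.6.** *Let $\beta,\mu\in(0,1]$. Suppose $r_i(x,y)\in[0,1]$ and $f(\pi)=\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref})$. Set $k=54/(\beta\mu)$ if $\Pi$ is convex, and $k=162/(\beta\mu^2)$ otherwise. Then $|W_k|\le N_d(Ck)\le d^{Ck}$, and every $w\in\Delta_d$ satisfies*
$$\max_{v\in W_k}J_w(\pi_v)\ge\mathbf{opt}_w-\mu\min\{1,\ \mathbf{opt}_w+f_{\max}\}.$$
*In particular, $\{\pi_v:v\in W_k\}$ is a $(\mu,\mu f_{\max})$-approximate portfolio.*

The theorem allows $f_{\max}=\infty$, so it applies to the class of all policies. Each grid point has at most $3k/2$ nonzero coordinates. Thus policies trained on sparse weights also serve users whose preferences are dense, whatever the correlations among the rewards. The second row of the table follows by taking the better of Theorems 3.2 and 3.6.

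## 4 Lower bounds

The following bounds apply to all portfolios, however they are computed.

**Theorem 4.1.** *There is an absolute constant $c>0$ such that the following hold for all $d\ge2$, $\mu\in[0,c]$, $\alpha\in[0,1]$ and $\beta\in(0,1]$. Each instance satisfies the assumptions of Section 3.1.*

*(a) If $\mu+\alpha>0$, there is an unregularized instance in which every $(\mu,\alpha R_{\max})$-approximate portfolio has at least $N_d(c\min\{d/\mu,1/\alpha\})$ policies.*

*(b) If $\mu>0$, there is an instance as in Theorem 3.6, with $\Pi$ convex, in which every $(\mu,\mu f_{\max})$-approximate portfolio has at least $N_d(c\min\{d,1/\beta\}/\mu)$ policies.*

*(c) If $\mu>0$, there is an instance as in Theorem 3.6 in which every $(\mu,\mu f_{\max})$-approximate portfolio has at least $N_d(c\min\{d,1/(\beta\mu^2)\})$ policies.*

## 5 Conclusion

The worst-case costs of training and of storing a portfolio are governed by the same function $N_d$. At a fixed multiplicative tolerance, they are exponential in the number of rewards in general and polynomial under KL regularization. We have not optimized constants, and the degree of the polynomial is large when $\beta$ is small. Two questions remain: the exact order for non-convex KL-regularized classes when $d<1/(\beta\mu^2)$, and whether the logarithm in Remark 3.5 is needed.

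## References

- P. K. Agarwal, N. Kumar, S. Sintos, S. Suri. Efficient algorithms for k-regret minimizing sets. arXiv:1702.01446, 2017.
- S. Arya, G. D. da Fonseca, D. M. Mount. Economical convex coverings and applications. arXiv:2303.08349, 2023.
- E. M. Bronshtein, L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.*, 1975.
- O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.
- S. Compton, G. Lugosi, J. Mourtada, J. Qian, N. Zhivotovskiy. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142, 2026.
- I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, 1975.
- I. Diakonikolas, M. Yannakakis. Succinct approximate convex Pareto curves. *SODA*, 2008.
- R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.
- B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 1960.
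- S. Gupta, J. Moondra, M. Singh. Which $L_p$ norm is the fairest? *EC*, 2023.
- S. Helfrich, S. Ruzika, C. Thielen. Efficiently constructing convex approximation sets in multiobjective optimization problems. arXiv:2305.15166, 2023.
- G. K. Kamenev. Self-dual adaptive algorithms for polyhedral approximation of convex bodies. *Comput. Math. Math. Phys.*, 2003.
- C. W. Kim et al. Navigating the social welfare frontier: Portfolios for multi-objective reinforcement learning. *ICML*, 2025.
- C. W. Kim, J. Moondra, R. Nahavandi, A. Perrault, M. Tambe, S. Gupta. Many preferences, few policies: Compact portfolios for multi-objective LLM alignment. arXiv:2604.04144, 2026.
- M. Naszódi, F. Nazarov, D. Ryabogin. Fine approximation of convex bodies by polytopes. *Amer. J. Math.*, 2020.
- L. Nemesch, S. Ruzika, C. Thielen, A. Wittmann. An adaptive algorithm for the approximation of general linear-parametric optimization problems. arXiv:2606.17552, 2026.
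- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing*, 1992.
- C. Schütt. Entropy numbers of diagonal operators between symmetric Banach spaces. *J. Approx. Theory*, 1984.
- J. D. Vaaler. A geometric inequality with applications to linear forms. *Pacific J. Math.*, 1979.
- T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2002.

## A Omitted proofs

Write $m=d-1$ and $B(n)=\binom{m+n}{m}$. This is the number of vectors in $\mathbb Z_{\ge0}^m$ with sum at most $n$. Volumes are $m$-dimensional. The following lemma absorbs lower-order factors.

**Lemma A.1.** *For every $A\ge1$ there is $C=C(A)$ such that $Ad^A2^{\min\{n,m\}}B(n)\le N_d(Ck)$ for all $d\ge2$, $k\ge1$ and integers $1\le n\le A\nu(k)$.*

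*Proof.* We have
$$\frac{B(2n)}{B(n)}=\prod_{i=1}^m\frac{2n+i}{n+i}\ge\Big(\frac32\Big)^{\min\{n,m\}},\qquad \frac{B(2n)}{B(n)}=\prod_{j=n+1}^{2n}\Big(1+\frac mj\Big)\ge1+\frac m2\ge\sqrt d.$$
Hence the left side of the claim is at most $B(2^jn)$ for some $j$ depending only on $A$. Finally, $\nu(Ck)\ge\sqrt C\,\nu(k)\ge2^jn$ when $\sqrt C\ge2^jA$. ∎

### A.1 Certificates and search

*Proof of Lemma 3.3.* For every $v\in\Delta_d$,
$$\begin{aligned}g(v)+q_z(v)&\ge g(w)+q_z(w)+(w+p-z)\cdot(v-w)+\tfrac12\|v-w\|^2\\&\ge g(w)+q_z(w)-\tfrac12\|w+p-z\|^2.\end{aligned}$$
Minimize over $v$ and use $\min(L+q_z)\le L(w)+q_z(w)$. ∎

**Lemma A.2.** *Under the assumptions of Lemma 3.4, suppose Certify$(z,\rho)$ starts with $g\le L+4\rho$, where $\|z\|_1\le4$ and $0<\rho\le16$. It ends with $\min(g+q_z)-\min(L+q_z)\le\rho/2$ after at most $1+2.2m\log(16/\rho)$ calls. If $\ell_v\le g$ for all $v$, it makes at most $7d$ calls.*

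*Proof.* Let $L_0,K_0$ be the initial values of $L,K$, and put $b=\min(L_0+q_z)$. By continuity, the convex set $K_0$ has positive volume.

**Invariants.** Throughout the loop:

- (Inv 1) $U\ge\min(g+q_z)$.
- (Inv 2) $L+q_z\ge U$ on $\Delta_d\setminus K$.

Both hold initially. The first persists because $\ell_v(v)\ge g(v)$. For the second, convexity shows that a point $w$ removed after a call at $v$ has
$$L(w)+q_z(w)\ge\ell_v(w)+q_z(w)\ge\ell_v(v)+q_z(v)\ge U.$$
Afterwards $L$ only increases and $U$ only decreases. The stopping rule and (Inv 1) give the claimed gap.

**Volume decrease.** If $\nabla(\ell_v+q_z)(v)$ is a multiple of $\mathbf1$, then $v$ minimizes $\ell_v+q_z$ on $\Delta_d$, and the loop stops. Otherwise $K$ is cut by a hyperplane through its centroid. Each side of such a hyperplane contains at least a $1/e$ fraction of the volume (Grünbaum, 1960). So if the loop continues after $T$ calls, then $\operatorname{vol}K\le(1-1/e)^T\operatorname{vol}K_0$.

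**Termination.** At that time, let $w^\circ$ minimize $\Phi:=L+q_z$. Since $\Phi(w^\circ)<U-\rho/2$, (Inv 2) gives $w^\circ\in K\subseteq K_0$. Let $\Omega\ge\rho/2$ be an upper bound on $\max_{K_0}\Phi-\min_{K_0}\Phi$, and put $t=\rho/(2\Omega)$. By convexity,
$$\Phi\le\Phi(w^\circ)+t\Omega<U\quad\text{on }w^\circ+t(K_0-w^\circ).$$
This set therefore lies in $K$. Hence $t^m\le(1-1/e)^T$, which gives $T\le2.2m\log(2\Omega/\rho)$.

We may always take $\Omega=8$, because $L$ varies by at most $1$ on $\Delta_d$ and $q_z$ by at most $9/2$. If $\ell_v\le g$ for all $v$, then on $K_0$
$$b\le\Phi\le g+q_z\le L_0+q_z+4\rho\le b+8\rho.$$
In that case take $\Omega=8\rho$. The number of calls is then at most $1+2.2m\log16\le7d$. ∎

*Proof of Lemma 3.4.* **Approximation.** We show that stage $n$ starts with $g\le L+4\rho_n$ and ends with $g\le L+\rho_n$. After the initial call at $v$, the slope bounds give $g(w)\le g(v)+1\le\ell_v(w)+2$. So the starting condition holds for $n=1$. For later stages it follows from $\rho_{n/2}\le4\rho_n$.

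Fix $w$ and a subgradient $p$ at $w$ with $\|p\|_1\le1$. Let $\gamma$ be a coordinate of $w+p$ of smallest absolute value, so that $|\gamma|\le2/d$. Then $p'=p-\gamma\mathbf1$ is also a subgradient on $\Delta_d$. The vector $w+p'$ has a zero coordinate and $\ell_1$ norm at most $4$.

Round its coordinates toward zero to multiples of $4/n$, obtaining $z\in Z_n$. The rounding error has $\ell_\infty$ norm at most $4/n$ and $\ell_1$ norm at most $4$. Thus $\|w+p'-z\|^2\le\rho_n$. Lemmas 3.3 and A.2 now give $g(w)-L(w)\le\rho_n$ at the end of the stage.

**Number of calls.** The last stage has $n^*\le32\nu(1/\eta)$, and every stage has $\rho_n\ge\eta/4$. Choosing a zero coordinate, the other absolute values, and the signs gives $|Z_n|\le d\,2^{\min\{n,m\}}B(n)$. Since $B(2n)\ge\frac32B(n)$, Certify is run at most $3d\,2^{\min\{n^*,m\}}B(n^*)$ times. Lemmas A.1 and A.2 give both bounds. ∎

### A.2 Proof of Theorem 3.2

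If $k=1/\alpha$, apply Lemma 3.4 to $g(w)=\mathbf{opt}_w/R_{\max}$, which has subgradient $r(\pi_w)/R_{\max}$. The oracle is exact, so $\ell_v\le g$. The loss is at most $\alpha R_{\max}$, as required.

Otherwise $k=d/\mu$. Define $H(w)=\max_\pi w\cdot s(\pi)$ for all $w\ge0$. On $\Delta_d$ this equals $\mathbf{opt}_w+f_{\max}$, so it suffices to prove
$$\max_{\pi\in P}w\cdot s(\pi)\ge(1-\mu)H(w)\qquad\text{for all }w\ge0.\tag{3}$$

**Discarded coordinates.** Initially $a_i\ge H(e_i)/d$. A discarded coordinate therefore vanishes for every policy and does not affect (3). If at most one coordinate remains, the initial $d$ policies already satisfy (3), and we stop. Otherwise we continue with $d$ equal to the number of remaining coordinates. This is harmless because $N_d(Cd/\mu)$ increases with $d$.

**Rescaling.** The vector $a$ is always a convex combination of vectors $s(\pi)$, so $w\cdot a\le H(w)$ for $w\ge0$. Consider an update, and put $\lambda=1/(2d)$ and $t_i=s_i(\pi)/a_i\ge0$. It multiplies $\prod_ia_i$ by
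$$\prod_i(1-\lambda+\lambda t_i)\ge(1-\lambda)^d\Big(1+\lambda\sum_it_i\Big)>\frac32.$$
The product starts at no less than $d^{-d}\prod_iH(e_i)$ and never exceeds $\prod_iH(e_i)$. So Rescale makes $O(d\log d)$ calls. (In this count, $d$ may be taken to be the original dimension.) When it stops, the vectors $\tilde s(\pi)=(s_i(\pi)/(4da_i))_i$ have $\ell_1$ norm at most $1$ for all $\pi\in\Pi$.

**From additive to multiplicative error.** Apply Lemma 3.4 to $g(\omega)=\max_\pi\omega\cdot\tilde s(\pi)$ with $\eta=\mu/(4d)$. Given a nonzero $w\ge0$, let $\omega_i=w_ia_i/(w\cdot a)$. Then $\omega\in\Delta_d$ and $w\cdot s(\pi)=4d(w\cdot a)\,\omega\cdot\tilde s(\pi)$. Therefore
$$\max_{\pi\in P}w\cdot s(\pi)\ge H(w)-\mu\,w\cdot a\ge(1-\mu)H(w).$$
The search makes at most $N_d(Cd/\mu)$ calls, and Lemma A.1 absorbs those of Rescale. The last assertion of the theorem follows from (2). ∎

### A.3 Imperfect oracles

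We prove Remark 3.5. If $k=1/\alpha$, apply Lemma 3.4 to $g(w)=((1-\hat\varepsilon)\mathbf{opt}_w-\hat\delta)/R_{\max}$.

If $k=d/\mu$, add $\hat\delta\mathbf1$ to every $s(\pi)$ and define $H$ from these vectors. Let
$$s'(\pi)=(1-\hat\varepsilon)r(\pi)+\big(f_{\max}-(1-\hat\varepsilon)f(\pi)\big)\mathbf1\ge0,\qquad G(w)=\max_\pi w\cdot s'(\pi).$$
On $\Delta_d$ we have $G(w)=(1-\hat\varepsilon)\mathbf{opt}_w+f_{\max}$. The policy returned at $w$ satisfies $w\cdot s(\pi)\ge\max\{G(w),\hat\delta\}$, so
$$G(w)\le H(w)\le2G(w)+\hat\delta\le3\,w\cdot s(\pi).$$
Rescale thus starts with $a_i\ge H(e_i)/(3d)$, and discarded coordinates are treated as before. It stops after $O(d\log d)$ calls with $H((1/a_i)_i)\le12d$.

Run the search with $12d$ in place of $4d$, and apply Lemma 3.4 with $g$ the rescaled $G$. Writing $h(w)=\max_{\pi\in P}w\cdot s(\pi)$, we get
$$h(w)\ge G(w)-\mu\,w\cdot a\ge G(w)-\mu h(w),$$
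because $a$ is a convex combination of vectors of policies in $P$. Hence $h\ge(1-\mu)G$, and
$$\max_{\pi\in P}J_w(\pi)\ge(1-\mu-\hat\varepsilon)\mathbf{opt}_w-\mu f_{\max}-\hat\delta.$$

In either case, prune by running Algorithm 1 on the finite class $P$, where exact optimization needs no oracle calls. The loss bounds of Appendix A.2 apply, since they do not use $\mathbf{opt}_w\ge0$. Using $(\mu/2,\alpha/2)$ in both runs gives the stated error and size. ∎

### A.4 Proof of Theorem 3.6

**Size.** Since $k\ge36$, every $n$ in the definition of $W_k$ has $k/2\le\|n\|^2\le3k/2$. Hence
$$\|n\|_1\le\min\{\|n\|^2,\sqrt d\,\|n\|\}\le\tfrac32\nu(k).$$
Choose the index $j$ of a largest coordinate and the values of the other coordinates. There are at most $dB(\lfloor\frac32\nu(k)\rfloor)$ choices. Now $n_j^2$ lies in a fixed interval of length $6\sqrt k$. Also $n_j\ge\sqrt{k/(2d)}$, so its possible squares differ by at least $\sqrt{2k/d}$. This leaves at most $6\sqrt d$ values. Lemma A.1 gives $|W_k|\le N_d(Ck)$.

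For the approximation guarantee, fix $w$ and put $M=\min\{1,\mathbf{opt}_w+f_{\max}\}$. For every $v\in\Delta_d$,
$$w\cdot r(\pi_v)\le M\qquad\text{and}\qquad f(\pi_v)\le M.\tag{4}$$
The first inequality follows from $w\cdot r=J_w+f$ and the reward bounds. The second follows from $f(\pi_v)=v\cdot r(\pi_v)-\mathbf{opt}_v\le1$ and $\mathbf{opt}_w\ge0$.

**Step 1: random rounding.** Independently for each $i$, let $n_i=\lfloor\sqrt{kw_i}\rfloor$ and draw $\xi_i\in\{n_i^2/k,(n_i+1)^2/k\}$ with mean $w_i$. We claim that
$$\operatorname{Var}\xi_i\le\frac{9w_i}{4k},\qquad \log\mathbb E\,e^{t(\xi_i-w_i)}\le\frac{9t^2w_i}{8k}\quad\text{for }|t|\le k.\tag{5}$$
If $n_i\ge1$, the two values differ by at most $3\sqrt{w_i/k}$. This bounds the variance, and Hoeffding's lemma gives the second inequality. If $n_i=0$, then $k\xi_i$ is Bernoulli with mean $kw_i$. The variance is then at most $w_i/k$, and the logarithm is at most $kw_i(e^{t/k}-1-t/k)\le t^2w_i/k$.

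Let $S=\sum_i\xi_i$. By Chebyshev's inequality, the event $E=\{|S-1|\le3/\sqrt k\}$ has probability at least $3/4$. On $E$ we have $S\ge1/2$ and $\hat w:=\xi/S\in W_k$.

Put $u=\xi-Sw$, so that $\mathbb Eu=0$. On $E$, let $D=\mathbf{opt}_w-J_w(\pi_{\hat w})\ge0$. The inequality $J_{\hat w}(\pi_{\hat w})\ge J_{\hat w}(\pi_w)$ gives $D\le(\hat w-w)\cdot(r(\pi_{\hat w})-r(\pi_w))$. Multiplying by $S$,
$$D/2\le u\cdot\big(r(\pi_{\hat w})-r(\pi_w)\big).\tag{6}$$

**Step 2: change of measure.** Let $0<\lambda\le k$ and $\theta=9\lambda^2/(8k)$. For $p\in[0,1]^d$,
$$u\cdot p=\sum_i(\xi_i-w_i)(p_i-w\cdot p),\qquad \sum_iw_i(p_i-w\cdot p)^2\le w\cdot p.$$
So (5) gives $\mathbb E\,e^{\lambda u\cdot p}\le e^{\theta w\cdot p}$. For a policy $\pi_0$ not depending on $\xi$, define
$$Y=\mathbb E_{x,\ y\sim\pi_0(x)}\exp\big((\lambda u-\theta w)\cdot r(x,y)\big).$$
Then $\mathbb EY\le1$, and hence $\mathbb E\log Y\le0$.

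The Donsker–Varadhan inequality states that $\mathbb E_Q\phi\le\mathrm{KL}(Q\|Q_0)+\log\mathbb E_{Q_0}e^\phi$ for bounded $\phi$. Apply it to the joint laws of prompt and response, and use (4). For every outcome $\xi$ and every $v\in\Delta_d$,
$$\lambda u\cdot r(\pi_v)\le\mathrm{KL}(\pi_v\|\pi_0)+\theta M+\log Y.\tag{7}$$

**Step 3: arbitrary classes.** Take $\pi_0=\pi_{\rm ref}$ and $\lambda=12/(\beta\mu)\le k$, so that $\theta=1/\beta$. Set
$$\Psi=2M/\beta+\log Y-\lambda u\cdot r(\pi_w).$$
By (4) and (7), $\lambda u\cdot(r(\pi_v)-r(\pi_w))\le\Psi$ for every $v$. Taking $v=w$ shows that $\Psi\ge0$. Also $\mathbb E\Psi\le2M/\beta$.

By Markov's inequality, $\Psi\le6M/\beta$ with probability at least $2/3$. So some outcome in $E$ satisfies this bound. For that outcome, (6) gives $D\le12M/(\beta\lambda)=\mu M$.

**Step 4: convex classes.** We use a form of the Pythagorean inequality of Csiszár (1975): for $\pi\in\Pi$ with $f(\pi)<\infty$,
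$$\beta\,\mathrm{KL}(\pi\|\pi_w)\le\mathbf{opt}_w-J_w(\pi).\tag{8}$$
To prove it, let $\pi^t=(1-t)\pi_w+t\pi\in\Pi$. Expanding the divergences gives
$$(1-t)\mathrm{KL}(\pi_w\|\pi_{\rm ref})+t\,\mathrm{KL}(\pi\|\pi_{\rm ref})=\mathrm{KL}(\pi^t\|\pi_{\rm ref})+(1-t)\mathrm{KL}(\pi_w\|\pi^t)+t\,\mathrm{KL}(\pi\|\pi^t).$$
Therefore $\mathbf{opt}_w\ge J_w(\pi^t)\ge(1-t)\mathbf{opt}_w+tJ_w(\pi)+\beta t\,\mathrm{KL}(\pi\|\pi^t)$. Rearrange, divide by $t$, and let $t\to0$. Lower semicontinuity of KL gives (8).

Now take $\pi_0=\pi_w$ and $\lambda=4/\beta\le k$, so that $\theta=\mu/(3\beta)$. Set
$$\Psi=\theta M+\log Y-\lambda u\cdot r(\pi_w).$$
By (7) with $v=w$ we have $\Psi\ge0$, and $\mathbb E\Psi\le\theta M$. As before, some outcome in $E$ has $\Psi\le3\theta M=\mu M/\beta$. For that outcome, (6), (7) and (8) give
$$\frac{2D}\beta\le\mathrm{KL}(\pi_{\hat w}\|\pi_w)+\Psi\le\frac D\beta+\frac{\mu M}\beta.$$
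Hence $D\le\mu M$. ∎

### A.5 Proof of Theorem 4.1

All three instances use the following packing. Put $c_0=1/(600\cdot192)$.

**Lemma A.3.** *For every $k\ge1$ there is a finite $V\subseteq\Delta_d$ with $|V|\ge N_d(k)$ such that, for all distinct $v,v'\in V$,*
$$\|v\|_\infty\le\frac2{\min\{k,d\}},\qquad \|v-v'\|^2\ge\frac{c_0}k,\qquad \big|\|v\|^2-\|v'\|^2\big|\le\frac2d.$$
*If $k\le d/192$, the points can be taken uniform on supports of size $12\lfloor k\rfloor$, any two of which share at most half their elements.*

*Proof.* **Case $k\ge d$.** The set $\Delta_d\cap[0,2/d]^d$ is a central hyperplane section of a cube of side $2/d$. Every such section has volume at least $(2/d)^m$ (Vaaler, 1979). A ball of radius $t$ has volume at most $(2\pi et^2/m)^{m/2}$. Take a maximal $t$-separated subset $V$ of the section, with $t^2=1/(600k)$. Balls of radius $t$ around $V$ cover the section, so
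$$|V|\ge\Big(\frac{4m}{2\pi et^2d^2}\Big)^{m/2}\ge\Big(\frac{600k}{\pi ed}\Big)^{m/2}\ge N_d(k)$$
by (2). Every point has $\|v\|^2\le\|v\|_\infty\le2/d$.

**Case $d/192<k<d$.** Use the set just constructed for $k=d$.

**Case $k\le d/192$.** Let $n=\lfloor k\rfloor$, $t=12n$ and $b=\lfloor d/t\rfloor\ge16$. At most $2^tb^{t/2}$ words of $[b]^t$ lie within Hamming distance $t/2$ of a given word. Greedy selection therefore gives a code of minimum distance at least $t/2$ and size at least
$$(b/4)^{t/2}\ge b^{3n}\ge(48eb)^n\ge(2ed/n)^n\ge N_d(k).$$
Fix $t$ disjoint blocks of $b$ coordinates. Each codeword selects one coordinate per block, and we take the uniform vector on those coordinates. These vectors have equal norms, entries at most $1/t\le1/k$, and squared distances at least $1/t\ge1/(12k)$. ∎

Set $c=c_0/500$. In each part, let $k$ be the argument of $N_d$ in the statement. We may assume $k\ge1$, since otherwise $N_d(k)=1$. Each instance has a single prompt. We take $V$ from Lemma A.3 and show that no policy meets the tolerance at two weights of $V$.

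**Part (a).** Let the response set be $V$, and let $\Pi$ contain all distributions on it. Put $b=\max_{v\in V}\|v\|^2/2$, and give response $v$ the reward vector $v+(b-\|v\|^2/2)\mathbf1\ge0$. By Lemma A.3 we may take $R_{\max}\le2$. Moreover,
$$J_w(\pi)=b+\tfrac12\|w\|^2-\tfrac12\mathbb E_{v\sim\pi}\|w-v\|^2.$$
For $w\in V$ we have $\mathbf{opt}_w=b+\|w\|^2/2\le2/\min\{k,d\}$. Since $\mu\le c$ and $k=c\min\{d/\mu,1/\alpha\}$, the permitted loss $\mu\,\mathbf{opt}_w+\alpha R_{\max}$ is at most $4c/k$.

By Jensen's inequality, a policy meeting the tolerance at $w$ has $\|w-\mathbb E_\pi v\|^2\le8c/k$. Meeting it at two weights would put them at squared distance at most $32c/k<c_0/k$, a contradiction.

**Part (b).** We may assume $\beta\ge1/d$. For smaller $\beta$, take the instance for coefficient $1/d$ and multiply its rewards and regularizer by $\beta d$. Thus $k=c/(\beta\mu)\ge1/\beta$, and $\|w\|_\infty\le2\beta$ for all $w\in V$.

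Let responses be $y\in\{0,1\}^d$, with $r_i(y)=y_i$ and $\pi_{\rm ref}$ uniform. Take the convex class $\Pi=\{\pi:f(\pi)\le1\}$. By the Gibbs variational formula, the maximizer $\pi_w$ of $J_w$ over all policies has independent bits with means $\sigma(w_i/\beta)$, where $\sigma$ is the logistic function. It lies in $\Pi$ because $J_w(\pi_w)\ge J_w(\pi_{\rm ref})\ge0$. Further,
$$\mathbf{opt}_w-J_w(\pi)=\beta\,\mathrm{KL}(\pi\|\pi_w)\ge2\beta\|r(\pi)-r(\pi_w)\|^2.$$
The inequality holds because divergence from a product measure is at least the sum of the marginal divergences, to each of which Pinsker's inequality applies.

The permitted loss is at most $2\mu$. Since $\sigma'\ge1/10$ on $[0,2]$, a policy meeting the tolerance at distinct $w,w'\in V$ would give
$$\frac{\|w-w'\|}{10\beta}\le\|r(\pi_w)-r(\pi_{w'})\|\le2\sqrt{\mu/\beta}.$$
Then $\|w-w'\|^2\le400\beta\mu=400c/k<c_0/k$, a contradiction.

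**Part (c).** Use the responses, rewards $r_i(y)=y_i$ and reference policy of part (b). Here $k\le d/192$, so the points of $V$ have supports of size $t=12\lfloor k\rfloor$. For $v\in V$, let $\pi^{(v)}$ have independent bits, with mean $1/2+3\mu$ on the support of $v$ and $1/2$ elsewhere. Let $\Pi$ consist of these policies.

A bit with mean $1/2+\gamma$ has divergence at most $4\gamma^2$ from a fair bit. By symmetry, all the policies have the same regularizer value, and
$$f_{\max}\le36\beta t\mu^2\le432c\le1/2.$$
In particular, $\mathbf{opt}_w\ge0$ on $\Delta_d$. For $w,v\in V$,
$$J_w(\pi^{(v)})=\frac12-f_{\max}+3\mu\,\frac{|\operatorname{supp}w\cap\operatorname{supp}v|}{t}.$$
The permitted loss at $w$ is $\mu(1/2+3\mu)\le\mu$. Every policy other than $\pi^{(w)}$ loses at least $3\mu/2$, so the portfolio must contain all of $\Pi$. ∎

### A.6 The nonnegativity assumption

Let $d=3$, $f=0$ and $o=\mathbf1/3$. Take a policy with reward vector $0$, and one with reward vector $u-\mathbf1/4$ for each unit vector $u\perp\mathbf1$. Then $R_{\max}<3$ and $\mathbf{opt}_w=\max\{0,\|w-o\|-1/4\}\ge0$.

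For $0<\delta\le1/32$, the circle $\|w-o\|=1/4+4\delta$ lies in $\Delta_3$, and $\mathbf{opt}_w=4\delta$ on it. A $(1/2,\delta)$-approximate portfolio must have positive value at every point of this circle. Each policy has positive value only on an arc of angle $O(\sqrt\delta)$. So $\Omega(\delta^{-1/2})$ policies are needed, and no bound polylogarithmic in $1/\alpha$, such as (1), holds for arbitrary signed rewards.

Our purely additive guarantee, Theorem 3.2 with $\mu=0$, does hold for signed rewards, since its proof uses only $\|r(\pi)\|_1\le R_{\max}$.
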